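\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{lmodern}
\usepackage{tikz}

\begin{document}

\title{A Tight Hardness Threshold for Congestion in Unsplittable Stable Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the unsplittable stable allocation problem, jobs of different sizes are
assigned whole to capacitated machines, and the two sides rank one another.
A stable solution need not exist, but one can be found in linear time if each
machine may be overfilled by a single job \cite{CD,DGI}. That guarantee holds
for a strict notion of stability, and one might hope that the more permissive
notion of McDermid and Manlove \cite{MM} allows less overfilling. We determine
how much less an efficient algorithm can guarantee, assuming
$\mathsf{PPAD}\not\subseteq\mathsf{FP}$. Fix integers $1\le s<\ell$, and let
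all job sizes be integers between $s$ and $\ell$. A small adjustment of the
known algorithm overfills each machine by at most $\ell-s$. Our main result is
that finding a stable solution that overfills every machine by less than
$\ell-s$ is PPAD-hard. This holds even if only two sizes occur, every job
lists at most two machines, and a stable solution with no overfilling is
promised to exist. We also obtain the exact threshold when capacities may be
both raised and lowered, and we strengthen the lower bound to NP-hardness
when $\ell\le 2s$.
\end{abstract}

\section{Introduction}

Suppose that a set $J$ of jobs is to be placed on a set $M$ of machines along
the edges of a bipartite graph $G=(J\cup M,E)$. Job $j$ has a size $q(j)$,
which is the same on every machine, machine $m$ has a capacity $q(m)$, and
every vertex ranks its neighbors strictly. If jobs can be divided, this is
the stable allocation problem of Ba\"iou and Balinski \cite{BB}, and a stable
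solution always exists. We study the \emph{unsplittable} version, also known
as the hospitals/residents problem with sizes, in which a job goes to one
machine in full or is left out.

McDermid and Manlove \cite{MM} let a job and a machine block an assignment if
the job prefers the machine and the machine can make enough room for it by
dropping worse jobs. They show that it is NP-hard to decide whether a
feasible stable assignment exists. Dean, Goemans and Immorlica \cite{DGI} and
Cseh and Dean \cite{CD} obtain efficient algorithms by allowing
\emph{congestion}, that is, load beyond the capacity of a machine. If all
sizes are integers up to $\ell$, their assignments have congestion at most
$\ell-1$ on each machine. Cseh and Dean also minimize the total congestion
among the assignments of their model, so they find a feasible one whenever
their model has one.

These algorithms use a stricter notion of stability, under which any amount
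of room is enough for a job to block. For that notion the bound $\ell-1$ is
trivially necessary: a machine of capacity $\ell+1$ has to accept two jobs of
size $\ell$. But such congestion is an artifact of the definition, since in
the sense of \cite{MM} it is stable to accept only the better job. This
leaves a natural question. If we ask only for stability in the sense of
\cite{MM}, can we overfill the machines by a fraction of a job, at least
when no overfilling is necessary?

We show that for efficient algorithms the answer is essentially no. Fix
integers $1\le s<\ell$, and let the sizes lie between $s$ and $\ell$.
Congestion $\ell-s$ is easily obtained from the algorithm of \cite{CD}. We
prove that any smaller congestion is PPAD-hard to achieve, even on instances
that have a feasible stable assignment. In particular, if jobs of size one
are allowed, the guarantee of \cite{CD,DGI} cannot be improved by a single
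unit unless $\mathsf{PPAD}\subseteq\mathsf{FP}$. On the same instances, for
any fixed $\varepsilon>0$, it is PPAD-hard to bring the total congestion
below $(\ell-s)|M|^{1-\varepsilon}$. If capacities may be lowered by
$\delta^-$ and raised by $\delta^+$, the problem takes linear time when
$\delta^-+\delta^+\ge\ell-s$ and is PPAD-hard otherwise.

The hardness results known to us for this model \cite{BKLN,MM} concern exact
feasibility. Two lower bounds for near-feasible solutions come closest to
ours. Kawase and Iwasaki \cite{KI} show that in a market with budgets, some
budget may have to grow by nearly the largest wage. Their blocking sets are
coalitions evaluated by additive utilities, and their example uses jobs that
are large on one machine and tiny on another. Cs\'aji \cite{Csaji} shows that
near-feasible stable matchings with couples are PPAD-hard to find for every
fixed allowance on the capacities, although an allowance of two \cite{NV},
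and even of one \cite{WXB}, guarantees existence. His couples occupy two
different hospitals. In our setting each job occupies one machine, so
hardness must stop at a finite allowance, and the task is to reach that
allowance exactly.

The difficulty is that a machine with spare congestion can hide the arrival
of many small jobs. We therefore carry signals by large groups of jobs, and
these signals can take intermediate values. We first build a feedback loop
that has no consistent state if all of its threshold detectors give a clear
answer. We do not try to prevent a detector from being undecided. Instead we
make this state hard to find: each detector is a monotone network whose
undecided states encode solutions of the \textsc{Pure-Circuit} problem
\cite{DFHM}.

Several ingredients have precedents. Our basic machine enlarges the one in
the unsolvable instance of \cite{MM}. Cs\'aji \cite{Csaji} also reduces from
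\textsc{Pure-Circuit} and transmits signals by displacing agents from their
first to their second choice. Our way of removing negations is a numerical
form of Berkowitz's method for slice functions \cite{Berk}, and the undecided
states resemble metastability in digital circuits \cite{Marino}.

Our main theorem is about computation. When $\ell\le2s$, we show in addition
that a stable assignment of congestion below $\ell-s$ may not exist, and that
the problem is NP-hard. We do not settle this existence question for
$\ell>2s$.

\section{Background and Preliminaries}

\subsection{Unsplittable Stable Allocation Problems}

Sizes are positive integers and capacities are nonnegative integers. An
\emph{assignment} $x$ sends each job to at most one adjacent machine, and a
job prefers any adjacent machine to being unassigned. We write $x(m)$ for the
total size of the jobs on $m$, and $x_{\succ j}(m)$ for the total size of
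those among them that $m$ prefers to $j$. The \emph{congestion} of $m$ is
$\max(0,x(m)-q(m))$. The congestion of $x$ is the maximum of these values,
and its \emph{total congestion} is their sum. An assignment of congestion
zero is \emph{feasible}.

\medskip\noindent{\bf Two Notions of Stability.}
An edge $jm$ \emph{blocks} $x$ if $j$ prefers $m$ to its position in $x$ and
\[
x_{\succ j}(m)+q(j)\le q(m).
\]
We call $x$ \emph{stable} if no edge blocks it. For feasible assignments this
is the definition of \cite{MM}. A blocking job has to fit within the original
capacity, even if the machine is already overfilled. This makes stability
easier to satisfy and our lower bounds stronger.

We call $x$ \emph{strictly stable} if $x_{\succ j}(m)\ge q(m)$ whenever $j$
prefers $m$ to its position. This is the notion of \cite{CD,DGI}, and it
implies stability.

\medskip\noindent{\bf Relaxed Unsplit Assignments.}
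An assignment is \emph{relaxed} if every nonempty machine falls strictly
below its capacity when its worst job is removed. For positive capacities, a
relaxed strictly stable assignment always exists and can be computed in
$O(|E|)$ time \cite[Theorem 2]{CD}. Shifting the capacities gives our upper
bound.

\begin{proposition}\label{prop:upper}
If all sizes lie between $s$ and $\ell$, a stable assignment $x$ of
congestion at most $\ell-s$ can be found in $O(|E|)$ time. It is also stable
for the capacities $q'(m)=\max(q(m),x(m))$.
\end{proposition}

\begin{proof}
Machines with $q(m)<s$ are left empty, and none of their edges can block.
Give every other machine the capacity $\tilde q(m)=q(m)-s+1$, and compute a
relaxed strictly stable assignment $x$. Then
$x(m)\le\tilde q(m)-1+\ell=q(m)+\ell-s$. If $j$ prefers $m$ to its position,
then $x_{\succ j}(m)\ge\tilde q(m)$. As $x$ is relaxed, even the worst job on
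$m$ must be better than $j$, so $x_{\succ j}(m)=x(m)$. Hence
$x_{\succ j}(m)+q(j)$ exceeds both $q(m)$ and $x(m)$. \qed
\end{proof}

\subsection{The Pure-Circuit Problem}

An instance of \textsc{Pure-Circuit} consists of a set $V$ of $n$ nodes and a
set of gates. Each gate involves three distinct nodes, each node is the
output of exactly one gate, and cycles are allowed. A solution gives every
node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$,
then $w$ is $1$. If some input is $1$, then $w$ is $0$.
\item A PURIFY gate has input $u$ and outputs $v,w$. At least one output is
in $\{0,1\}$. If $u$ is in $\{0,1\}$, then both outputs equal $u$.
\end{itemize}
Every instance has a solution, and finding one is PPAD-complete
\cite[Theorem 2.1]{DFHM}.

\section{Hardness Below the Threshold}\label{sec:main}

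This section is devoted to the following theorem, which matches
Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:main}
Fix integers $1\le s<\ell$. It is PPAD-hard to find a stable assignment of
congestion less than $\ell-s$. This holds even on instances that have a
feasible stable assignment, and in which every job has size $s$ or $\ell$,
lists at most two machines, and fits within the capacity of each of them.
\end{theorem}

Jobs of size $s$ are \emph{small} and jobs of size $\ell$ are \emph{large}.
We put
\[
\Delta=\ell-s,\qquad k=\lceil \ell/s\rceil,\qquad T=k-1\ge1,
\]
so that $Ts<\ell\le ks$ and $\Delta\le Ts$. A machine is \emph{sound} in an
assignment if its congestion is less than $\Delta$ and none of its edges
blocks. Statements about the behavior of a gadget assume only that the
machines of that gadget are sound.

Every job has a first choice, its \emph{home}, of which it is a
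\emph{resident}. We may later give it a second choice, of which it is a
\emph{visitor}. A job \emph{stays} if it is assigned to its home and is
\emph{evicted} otherwise. An evicted visitor of $m$ is an \emph{arrival} at
$m$. Every machine ranks its visitors, in any order, above its residents, and
has enough capacity for all of its visitors together. Therefore a sound
machine holds all of its arrivals.

\subsection{Cells and Counters}

We use two kinds of machine. A \emph{cell} has capacity $ks$ and at most $T$
visitors, all small. Its best resident is large, and it is followed by $T$
small residents $c_T\succ\dots\succ c_1$. A \emph{bare cell} is the same
without the small residents.

\begin{lemma}\label{le:cell}
Suppose that a sound cell has $h$ arrivals.
\begin{enumerate}
\item[(i)] The large resident stays if $h=0$ and is evicted if $h=T$. This
also holds for bare cells.
\item[(ii)] If the large resident stays, some $c_t$ with $t>h$ is evicted.
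\item[(iii)] If the large resident is evicted, every $c_t$ with $t\ge h$
stays.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h=0$, the large resident would block if evicted, as $\ell\le ks$. Since
$\ell+Ts=ks+\Delta$, a sound cell cannot hold the large resident together
with $T$ small jobs. This proves (i). It also proves (ii), because the
arrivals and $c_{h+1},\dots,c_T$ are $T$ small jobs. In (iii), the jobs on
the cell that are better than $c_t$ have total size at most
$(h+T-t)s\le Ts$, so $c_t$ would block if evicted. \qed
\end{proof}

A \emph{counter} with integer \emph{offset} $b\ge0$ has small residents
$r_p\succ\dots\succ r_1$ and capacity $(p+b)s$. Its visitors can have either
size. We take $p\ge1$ just large enough that the capacity covers all visitors
and that all residents we refer to exist. The \emph{first $g$ residents} are
$r_1,\dots,r_g$, and there are none if $g\le0$. The \emph{input} $y$ of a
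counter is the total size of its arrivals divided by $s$.

\begin{lemma}\label{le:counter}
In a sound counter, let $g=\lceil y\rceil-b$. Only the first $g$ residents
can be evicted, and at most $T$ of them stay. If the counter has no
congestion, none of them stays.
\end{lemma}

\begin{proof}
For $i>g$, the arrivals and $r_i,\dots,r_p$ have total size at most
$(y+p-g)s\le(p+b)s$. So $r_i$ would block if evicted. Now let $g\ge1$, and
note that $g\le p$ because $y\le p+b$. If $e$ of the first $g$ residents
stay, the load is $(y+p-g+e)s>(p+b+e-1)s$. Soundness gives
$(e-1)s<\Delta\le Ts$, so $e\le T$. If there is no congestion, then $e=0$.
\qed
\end{proof}

\subsection{Wires and Gauges}

A \emph{wire} is a set of small jobs. It is \emph{off} if all of its jobs
stay, and \emph{on} if at most $T$ of them stay. It may be neither, and a
wire with more than $T$ jobs cannot be both. A subset of a wire is on or off
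whenever the wire is. A \emph{copy} of a wire is another wire that is on
whenever the original is on, and off whenever the original is off.

\begin{lemma}\label{le:copy}
There is a constant $W$, depending only on $s$ and $\ell$, with the following
property. Given a wire of $a\ge W$ jobs that have no second choice yet, we
can build a copy of any prescribed size $a'$ from bare cells and counters,
using $O(a+a')$ new jobs and machines.
\end{lemma}

\begin{proof}
Take $c=\lfloor a/T\rfloor$ bare cells, and make $T$ jobs of the wire the
visitors of each. Let the large residents of these cells visit a counter with
offset $0$. The new wire consists of the first
$a_1=\lfloor(c-T)\ell/s\rfloor$ residents of this counter.

If the original wire is off, all large residents stay, the counter has input
$0$, and the new wire is off. If the original wire is on, at least $c-T$
cells have $T$ arrivals and evict their large residents. The input is then at
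least $a_1$, and the new wire is on.

We have $a_1=\gamma a-O(1)$, where $\gamma=\ell/(Ts)>1$. Choose $W$ so that
$a_1\ge(1+\gamma)a/2$ for all $a\ge W$. Apply the construction once, repeat
it until the wire has at least $a'$ jobs, and take a subset. The sizes grow
geometrically, which gives the stated bound. \qed
\end{proof}

A copy can be cut into several disjoint copies, so we may use a wire as often
as we like. From now on we fix an integer $R\ge\max(W,2T)$ and put $U=R^2$.

\medskip\noindent{\bf Gates.}
Given two wires, let a copy of size $2R$ of each visit a new counter. Its
first $R$ residents form the output wire. With offset $0$ we get an OR gate:
the output is on if some input wire is on, since $2R-T\ge R$, and off if both
are off. With offset $2R$ we get an AND gate: the output is on if both input
wires are on, since $4R-2T-2R\ge R$, and off if some input wire is off. Trees
of such gates handle more inputs.

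\medskip\noindent{\bf Gauges.}
We also need to pass numbers between counters. The \emph{level} of a counter
is $L=(\lceil y\rceil-b)/U$. For a positive integer $\rho$, write
$[L]_\rho=\min(\rho,\max(0,L))$. Cut the first $\rho U$ residents of the
counter into $\rho R$ consecutive blocks of size $R$, and regard each block
as a wire. A \emph{gauge of range $\rho$} is the union of one copy of size
$R$ of each block. By Lemma~\ref{le:copy}, we can build any number of
disjoint gauges for the same counter.

\begin{lemma}\label{le:gauge}
The number of evicted jobs in a gauge of range $\rho$, divided by $U$,
differs from $[L]_\rho$ by at most $\rho k/R$.
\end{lemma}

\begin{proof}
Let $g=U[L]_\rho$. By Lemma~\ref{le:counter}, the first $\lfloor g/R\rfloor$
blocks are on, and all blocks after the first $\lceil g/R\rceil$ are off. The
number of evicted jobs is thus at most $g+R$ and at least
$\lfloor g/R\rfloor(R-T)\ge g-R-\rho RT$. Finally,
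$(1+\rho T)/R\le\rho k/R$. \qed
\end{proof}

\subsection{Triggers}

Fix an instance of \textsc{Pure-Circuit} with $n$ nodes, and put
\[
R=\max\bigl(W,\,108k(n+1)\bigr),\qquad \Lambda=(3n+2)U.
\]
A \emph{trigger} compares the number of evicted jobs in a given set with a
threshold. It is allowed to be undecided, but only by solving the instance.

\begin{lemma}\label{le:trigger}
Let $C$ be a set of small jobs that have no second choice yet, and let
$\theta\ge0$ be an integer. From counters and bare cells we can build a
gadget of size polynomial in $n+|C|$, with an output wire $O$ of $R$ jobs,
such that the following holds when $d$ jobs of $C$ are evicted.
\begin{enumerate}
\item[(i)] If $d\le\theta$, then $O$ is off. If $d\ge\theta+\Lambda$, then
$O$ is on.
\item[(ii)] If $O$ is neither on nor off, a solution of the
\textsc{Pure-Circuit} instance can be read from the assignment in polynomial
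time.
\end{enumerate}
\end{lemma}

\begin{proof}
We attach to each node $w$ an affine function
$f_w(z)=a_w+\sum_{u\in V}a_{wu}z_u$. For a NOR gate with inputs $u,v$ and
output $w$, let
\[
f_w(z)=2-3z_u-3z_v.
\]
For a PURIFY gate with input $u$ and outputs $v,w$, let
\[
f_v(z)=4z_u-1,\qquad f_w(z)=4z_u-2.
\]
In all cases $a_{wu}\ge-3$, $\sum_u a_{wu}\le4$ and $a_w\le2$. Counters cannot
subtract, so we will add the same quantity to all of these functions to make
their coefficients nonnegative.

The gadget has the following counters, together with their gauges.
\begin{itemize}
\item The \emph{input counter} has visitors $C$ and offset $\theta$. Its
gauges have range $3n+2$.
\item Each node $w$ has a \emph{node counter} with offset $(3n+1-a_w)U$,
whose gauges have range $1$. It is visited by one gauge of the input counter
and, for every $u\in V$, by $a_{wu}+3$ gauges of the counter of $u$.
\item The \emph{output counter} has offset $(3n+1)U$. It is visited by one
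gauge of the input counter and by three gauges of every node counter. Its
first $R$ residents form $O$.
\end{itemize}
Let $L_w$ be the level of the counter of $w$, and let $L$ be the level of the
output counter. Define
\[
z_w=[L_w]_1,\qquad \lambda=\bigl[(d-\theta)/U\bigr]_{3n+2},\qquad
\mu=\lambda+3\sum_{u\in V}z_u-(3n+1).
\]
The ranges of the gauges visiting any one counter add up to at most
$(3n+2)+(3n+4)=6(n+1)$. By Lemma~\ref{le:gauge}, their total error is at most
$6(n+1)k/R\le1/18$. Consequently,
\begin{equation}\label{eq:levels}
|L-\mu|\le\frac1{18},\qquad
|L_w-f_w(z)-\mu|\le\frac1{18}\quad\text{for all }w\in V.
\end{equation}
By Lemma~\ref{le:counter}, $O$ is off if $L\le0$ and on if $L\ge1/R$.

If $d\le\theta$, then $\lambda=0$ and $\mu\le-1$. If $d\ge\theta+\Lambda$,
then $\lambda=3n+2$ and $\mu\ge1$. With (\ref{eq:levels}), this proves (i).

Now suppose that $O$ is neither on nor off. Then $0<L<1/R\le1/18$, so
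$|\mu|\le1/9$, and (\ref{eq:levels}) gives $|L_w-f_w(z)|\le1/6$ for every
$w$. Give $w$ the value $0$ if $z_w\le1/6$, the value $1$ if $z_w\ge5/6$, and
$\bot$ otherwise. Then $w$ has value $0$ whenever $f_w(z)\le0$, and value $1$
whenever $f_w(z)\ge1$.

At a NOR gate, two inputs of value $0$ give $f_w(z)\ge1$, and an input of
value $1$ gives $f_w(z)\le-1/2$. At a PURIFY gate, $f_v(z)\ge1$ if
$z_u\ge1/2$, and $f_w(z)\le0$ if $z_u\le1/2$, so some output is in $\{0,1\}$.
Both functions are negative if $z_u\le1/6$, and both exceed $1$ if
$z_u\ge5/6$. All gates are therefore satisfied. \qed
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

The instance has two parts, shown in Figure~\ref{fig:plan}. The \emph{core}
forces some trigger to be undecided. The \emph{switches} can disable the core
by spelling out a solution of the \textsc{Pure-Circuit} instance, and this is
what guarantees a feasible stable assignment.

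\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[>=stealth,font=\small,
  box/.style={draw,rectangle,minimum height=7mm,align=center}]
\node[box] (core) at (0,0) {core cells};
\node[box] (trig) at (4.2,0) {$T$ triggers};
\node[box] (gate) at (4.2,-1.5) {gates};
\node[box] (sw) at (8.2,-1.5) {switches and\\ clause gates};
\draw[->] (core) -- node[above]{$c_1,\dots,c_T$} (trig);
\draw[->] (trig) -- node[right]{$O_1,\dots,O_T$} (gate);
\draw[->] (gate) -| node[pos=0.25,above]{$S_1,\dots,S_T$} (core);
\draw[->] (sw) -- node[above]{alarm $A$} (gate);
\end{tikzpicture}
\end{center}
\caption{The reduction. While the alarm is on, the loop on the left has no
sound state in which all triggers are decided.}\label{fig:plan}
\end{figure}

We describe feasible assignments by their sets of evicted jobs. For a set $X$
of jobs, let $x_X$ keep the jobs outside $X$ at home and send each job of $X$
to its second choice, if it has one. Let a machine $m$ take its visitors in
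$X$ and then go through its residents from best to worst, admitting each one
that still fits within $q(m)$. We call $X$ \emph{consistent at $m$} if the
residents left out are exactly those in $X$. In that case $m$ is sound and
has no congestion in $x_X$.

\medskip\noindent{\bf Switches.}
A \emph{switch} consists of $2sR$ cells and two counters $P$ and $Q$ with
offset $0$. The large residents of the cells visit $P$, and their small
residents visit $Q$. The first $R$ residents of $P$ and of $Q$ are the two
wires of the switch. The next $2sR$ residents of $P$ visit the cells, one for
each cell.

\begin{lemma}\label{le:switch}
If the machines of a switch are sound, at least one of its wires is on. For
either wire, there is a set of residents of the switch that avoids this wire
and is consistent at all machines of the switch.
\end{lemma}

\begin{proof}
If at least $R$ large residents are evicted, the wire of $P$ is on. Otherwise
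at least $R$ cells keep their large residents. Each of them evicts a small
one by Lemma~\ref{le:cell}(ii), so the wire of $Q$ is on.

For the second statement, recall that $\ell+s>ks$. In the first state, no
cell has an arrival. Each cell admits its large resident and leaves out all
small ones. Then $P$ has no arrivals and leaves out nobody, as required, and
$Q$ leaves out whichever residents do not fit. In the second state, each cell
has one arrival, leaves out its large resident and admits all $T$ small ones.
Then $Q$ leaves out nobody. The counter $P$ leaves out its first
$2R\ell\ge R+2sR$ residents, which include the visitors of all cells. \qed
\end{proof}

\noindent{\bf The Alarm.}
Encode the value of each node by two Boolean variables. Every gate constrains
six variables, so the solutions of the instance are described by a
satisfiable CNF formula $\varphi$ of size $O(n)$. Take one switch for each
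variable, and associate its two wires with the two literals. We read an on
wire as saying that its literal is false. For each clause, take the AND of
the wires of its literals. The \emph{alarm} $A$ is the OR of these wires over
all clauses.

\medskip\noindent{\bf The Core.}
Put $\theta_t=3^{T-t}\Lambda$ for $0\le t\le T$. The core consists of
$N=\theta_0+1$ cells. For $1\le t\le T$, attach a trigger with threshold
$\theta_t$ to the set of the jobs $c_t$ of all core cells, and call its
output $O_t$. Using gates and Lemma~\ref{le:copy}, build a wire of $N$ jobs
\[
S_t=A\wedge(O_t\vee O_{t+1}\vee\dots\vee O_T).
\]
Each core cell is visited by one job from each of $S_1,\dots,S_T$. This
completes the instance.

For fixed $s$ and $\ell$ we have $R=O(n)$ and $N=O(n^3)$, so the construction
takes polynomial time. Every job lists at most two machines and fits on both.

\begin{claim}
From any stable assignment of congestion less than $\Delta$, a solution of
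the \textsc{Pure-Circuit} instance can be computed in polynomial time.
\end{claim}

\begin{proof}
All machines are sound. For each variable, Lemma~\ref{le:switch} lets us pick
a literal whose wire is on, and we set this literal to false. If the
resulting truth assignment satisfies $\varphi$, we are done. Otherwise the
wires of all literals of some clause are on, and so $A$ is on. If some $O_t$
is neither on nor off, we are done by Lemma~\ref{le:trigger}(ii). It remains
to rule out that $A$ is on and every $O_t$ is on or off.

Let $h$ be the largest index for which $O_h$ is on, or $h=0$ if there is
none. Then $S_1,\dots,S_h$ are on and $S_{h+1},\dots,S_T$ are off. Hence
every core cell has at most $h$ arrivals, and all but at most $T^2$ of them
have exactly $h$. Let $d_t$ be the number of core cells that evict $c_t$, and
let $\kappa$ be the number of core cells that keep their large resident.

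For $t>h$ the wire $O_t$ is not on, so $d_t<\theta_t+\Lambda\le2\theta_t$ by
Lemma~\ref{le:trigger}(i). A cell with exactly $h$ arrivals that keeps its
large resident evicts some $c_t$ with $t>h$, by Lemma~\ref{le:cell}(ii).
Since $T^2\le\Lambda$, we get
\[
\kappa\le T^2+\sum_{t>h}d_t\le\Lambda+2\sum_{t>h}\theta_t
=\Lambda+(3^{T-h}-1)\Lambda=\theta_h.
\]
If $h=0$, no core cell has an arrival, and Lemma~\ref{le:cell}(i) gives
$\kappa=N>\theta_0$, a contradiction. If $h\ge1$, every core cell that evicts
its large resident keeps $c_h$, by Lemma~\ref{le:cell}(iii). Thus
$d_h\le\kappa\le\theta_h$, and $O_h$ is off by Lemma~\ref{le:trigger}(i).
This contradicts the choice of $h$. \qed
\end{proof}

\begin{claim}
The instance has a feasible stable assignment.
\end{claim}

\begin{proof}
We construct a set $X$ that is consistent at every machine. Take a truth
assignment that satisfies $\varphi$. On each switch, choose $X$ by
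Lemma~\ref{le:switch} so that the wire of the true literal is off. On each
core cell, put the small residents into $X$ and leave the large one out of
$X$. This is the consistent choice for a cell without arrivals.

Each remaining machine is a counter or a bare cell, so its residents all have
the same size. At such a machine, further arrivals can only enlarge the set
of residents left out. Start with none of their residents in $X$, and
repeatedly add to $X$ any resident that one of these machines leaves out. The
process stops with a set that is consistent at every machine outside the
core.

These machines are therefore sound in $x_X$. Every clause has a literal whose
wire is off, so $A$ is off, and hence so is every $S_t$. The core cells have
no arrivals, and $X$ is consistent at them as well. \qed
\end{proof}

The two claims together prove Theorem~\ref{thm:main}.

\section{Further Lower Bounds}

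\subsection{Total Congestion and Modified Capacities}

Proposition~\ref{prop:upper} gives total congestion at most $(\ell-s)|M|$.
Under strict stability, the total congestion of a relaxed assignment can be
minimized exactly \cite{CD}. Under the stability notion of \cite{MM}, it is
hard to lower even the exponent of $|M|$, although the optimum is zero.

\begin{corollary}
Fix integers $1\le s<\ell$ and a real number $\varepsilon>0$. On the class of
instances in Theorem~\ref{thm:main}, it is PPAD-hard to find an assignment in
which fewer than $|M|^{1-\varepsilon}$ machines have a blocking edge or
congestion at least $\ell-s$. In particular, it is PPAD-hard to find a stable
assignment of total congestion less than $(\ell-s)|M|^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
Take $K=m_0^{\lceil1/\varepsilon\rceil}$ disjoint copies of an instance with
$m_0$ machines. Then $|M|^{1-\varepsilon}\le Km_0/K^{\varepsilon}\le K$. If
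fewer than $K$ machines are unsound, all machines of some copy are sound.
\qed
\end{proof}

Work on near-feasible matchings often lets the designer change capacities in
both directions and then asks for exact stability \cite{Csaji,NV,WXB}. Given
integers $\delta^-,\delta^+\ge0$, the task is to find nonnegative integer
capacities $q'$ with $q(m)-\delta^-\le q'(m)\le q(m)+\delta^+$ for all $m$,
together with an assignment that is feasible and stable for $q'$.

\begin{corollary}
Fix integers $1\le s<\ell$ and $\delta^-,\delta^+\ge0$, and let all sizes lie
between $s$ and $\ell$. If $\delta^-+\delta^+\ge\ell-s$, this task always has
a solution, and one can be found in linear time. Otherwise it is PPAD-hard,
even on instances that have a solution.
\end{corollary}

\begin{proof}
In the first case, apply Proposition~\ref{prop:upper} to the capacities
$\max(0,q(m)-\delta^-)$. Machines of capacity zero remain empty, and every
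other machine gets $q'(m)\le q(m)-\delta^-+\ell-s\le q(m)+\delta^+$.

In the second case, take an instance from Theorem~\ref{thm:main} with
capacities $q$, and present it with capacities $q+\delta^-$. It has a
solution with $q'=q$. Every solution satisfies $q(m)\le q'(m)<q(m)+\ell-s$,
and an edge that blocks for $q$ also blocks for $q'$. So its assignment is
stable for $q$ and has congestion less than $\ell-s$. \qed
\end{proof}

For sizes in $\{1,\dots,\ell\}$ and a symmetric allowance $\pm\delta$, the
threshold is thus $\delta=\lfloor\ell/2\rfloor$.

\subsection{Sizes Within a Factor of Two}

When $\ell\le2s$, a sound machine cannot hide even one small job in its
congestion, and we can do without triggers. The case $s=1$, $\ell=2$ of the
next theorem is the NP-hardness of exact feasibility proved in \cite{MM}.

\begin{theorem}\label{thm:np}
Fix integers $s<\ell\le2s$. For instances with sizes $s$ and $\ell$, it is
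NP-hard to distinguish those that have a feasible stable assignment from
those that have no stable assignment of congestion less than $\ell-s$.
\end{theorem}

\begin{proof}
Here $T=1$ and $\Delta\le s$. A sound counter whose visitors are all small
has no congestion, because its load and its capacity are multiples of $s$. By
Lemma~\ref{le:counter}, it evicts exactly its first $y-b$ residents.

Given a CNF formula $\varphi$, build the switches and the alarm $A$ of
Section~\ref{sec:reduction} with $R=\max(W,2)$. Let $A$ visit a counter with
offset $0$, and call its first resident $e$. Then $e$ is evicted if $A$ is
on, and stays if $A$ is off. The core is now a single cell. Its resident
$c_1$ and the job $e$ visit a counter with offset $1$, whose first resident
$a$ is the visitor of the cell. So $a$ is evicted exactly when both $c_1$ and
$e$ are.

If $\varphi$ is unsatisfiable and all machines are sound, then $A$ is on, as
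in the proof of the first claim above. Hence $a$ is evicted if and only if
$c_1$ is. But Lemma~\ref{le:cell} says that $a$ is evicted if and only if
$c_1$ stays, a contradiction.

If $\varphi$ is satisfiable, we construct $X$ as in the proof of the second
claim. Then $A$ is off, so $e$ and $a$ stay and the cell has no arrival. Thus
$x_X$ is feasible and stable. \qed
\end{proof}

For sizes in $\{1,\dots,\ell\}$ with fixed $\ell\ge2$, our results give the
following picture. By Theorem~\ref{thm:np} with $s=\lceil\ell/2\rceil$,
congestion below $\lfloor\ell/2\rfloor$ can be unattainable, and deciding
whether it is attainable is NP-hard. Congestion $\ell-1$ is attainable in
linear time. For every bound from $\lfloor\ell/2\rfloor$ to $\ell-2$, finding
a stable assignment is PPAD-hard by Theorem~\ref{thm:main}. We do not know
whether one always exists in this range.

\end{document}
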